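\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\ccone}{\overline{\operatorname{cone}}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[Rigidity Theorems for Co-Radiant Sets]{Rigidity Theorems for Co-Radiant Sets and the Transformations That Preserve Approximate Solutions in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
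We ask which bijections of the objective space preserve the $\varepsilon$-efficient points with respect to a co-radiant set, for a single value of $\varepsilon$. No continuity is assumed. We first determine these bijections for every closed convex co-radiant subset of a Banach space whose cone is generating and Daniell. They are affine, except on a direct factor in which the set is a translated lattice cone. We then treat three classes of co-radiant sets. For spanning closed convex sets that admit a norm base and miss the origin, all such bijections are affine, unless the space is a line. For Bishop-Phelps co-radiant sets, a non-affine one exists exactly when the corresponding slice of the unit ball is a pyramid with its apex on the cutting hyperplane. For the nonconvex sets of Tanaka, under a monotone norm, one exists exactly when the positive part of the unit ball is a prism.
\end{abstract}

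\maketitle

\section{Introduction}

A feasible point is approximately efficient when no other feasible point improves it significantly, and each notion of approximate solution in vector optimization specifies which improvements are significant. Kutateladze \cite{Kut} uses a translate of the ordering cone, while Tanaka \cite{Tan} uses the vectors of the cone whose norm is not small. Guti\'errez, Jim\'enez, and Novo \cite{GJN} unified these and other notions by allowing an arbitrary co-radiant set. Co-radiant sets of Bishop-Phelps type appeared in \cite{SPKB}. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} then developed a theory of separation and scalarization in normed spaces, which they continued in \cite{GM2}. It rests on two classes of co-radiant sets: those admitting a norm base, and the Bishop-Phelps sets $\cK_{f,\alpha}=\{x: f(x)-\alpha\|x\|>1\}$.

Pareto efficiency is an ordinal notion, since it is unaffected when each objective is composed with an increasing bijection of $\R$. It is natural to ask what remains of this invariance for approximate solutions. \emph{Which changes of variables in the objective space preserve the $\varepsilon$-efficient points with respect to a co-radiant set?} The question also bears on scalarization. The $\varepsilon$-efficient points of $\cK_{f,\alpha}$ have an exact scalar description \cite[Proposition 5.3]{GM}, and one might hope to transfer it to other co-radiant sets by a nonlinear change of variables. As far as we know, the question has not been considered in the theory of approximate efficiency.

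For exact efficiency, the maps in question are the order isomorphisms. Conditions under which they are affine go back to Zeeman \cite{Zee} and Alexandrov \cite{Ale}. They were extended by means of extreme rays in \cite{NS,AS,LGI}, and by means of the state space of a complete order unit space in \cite{Wal}. No result of this kind can give affinity for the cones most used in optimization, such as $\R^n_+$ or $L_p^+$, because these have many non-affine order automorphisms. Closer to our question are the orders with an isolated vertex studied by Alexandrov's school, for which affinity theorems with cylindrical exceptions are known in finite dimensions (see \cite{Guts}). Also related are the theorems of Benz and Lester on maps preserving one Lorentz-Minkowski distance (see \cite{Benz}), which concern the quadratic hyperboloid. Finally, a metric counterpart is provided by the step-isometries of normed spaces, which in finite dimensions are affine outside an $\ell_\infty$-summand \cite{BBGLW} (see \cite{WTL} for Banach spaces).

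We answer the question for all closed convex co-radiant subsets of a Banach space whose cone is generating and Daniell. The Daniell property holds for closed cones with a bounded base and for the positive cones of $c_0$ and $L_p$, $1\le p<\infty$. Neither interior points nor extreme rays are required. Theorem \ref{main} shows that such a set has a largest direct factor of Kutateladze's form $q+L_+$, where $L$ is a vector lattice, and that all nonlinearity is confined to this factor. If the factor is trivial, then the $\varepsilon$-efficient points for one value of $\varepsilon$ determine the affine structure of the space, even when the cone is a lattice cone. We deduce that, in dimension at least two, this is the case for all such sets that admit a norm base and miss the origin. We also obtain complete geometric criteria for Bishop-Phelps sets in arbitrary Banach spaces and for Tanaka's sets under a monotone norm. In particular, if $\dim X\ge3$ and $\alpha<\|f\|_*/3$, then only affine maps preserve the $\varepsilon$-efficient points of $\cK_{f,\alpha}$, whatever the norm. The constant $1/3$ is optimal.

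Working with the extreme points of a state space is an idea from the theory of order isomorphisms \cite{Wal}. Pure states only detect the cone, so we replace them with the extreme supporting functionals of the set itself. A smoothing argument and the Stone-Weierstrass theorem then turn any failure of affinity into a lattice factor.

Section \ref{notation} collects the definitions and the standard facts that we use. Section \ref{prelim} studies the bijections that permute the translates of a convex set. Section \ref{rigidity} contains the main theorem, and Section \ref{applications} deals with the three classes of co-radiant sets mentioned above.

\section{Notation and Basic Terminology}\label{notation}

We write $X$ for a nonzero real Banach space, $B_X$ and $S_X$ for its closed unit ball and unit sphere, and $\|\cdot\|_*$ for the norm of $X^*$. The convex hull of a set $A$ is $\co(A)$, and the closed cone that it generates is $\ccone(A)$.

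A subset $\cC$ of a real vector space is \emph{co-radiant} if $t\,\cC\subset\cC$ for all $t\geq1$. Our co-radiant sets are nonempty and pointed, the latter meaning that $\cC\cap(-\cC)\subset\{0\}$. A co-radiant set $\cC\subset X$ \emph{admits a norm base} if, for some $t>0$, each of its points is a positive multiple of a point of $\cC\cap tS_X$. For $\varepsilon>0$, the set of \emph{$\varepsilon$-efficient points} of $A$ is
\[
AE(A,\cC,\varepsilon):=\{x\in A:(A-x)\cap(-\varepsilon\cC)\subset\{0\}\}.
\]

\begin{defi}
Let $Y$ be a real vector space, and let $\cK\subset Y$ and $\cC\subset X$ be co-radiant. A bijection $T:Y\to X$ is an \emph{$\varepsilon$-preserver} from $\cK$ to $\cC$ if
\[
T(AE(A,\cK,\varepsilon))=AE(T(A),\cC,\varepsilon)\quad\text{for every }A\subset Y.
\]
We call $\cC$ \emph{rigid} if every such map is affine, for every $Y$ and every $\cK$.
\end{defi}

Passing to $y\mapsto\varepsilon^{-1}T(\varepsilon y)$, we may and do take $\varepsilon=1$, and we speak simply of \emph{preservers}. By considering two-point sets, one sees that a bijection $T$ is a preserver if and only if
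\begin{equation}\label{twopoint}
y-y'\in\cK\iff Ty-Ty'\in\cC\qquad(y\neq y').
\end{equation}
For any $D\subset X$, let $\Aut(D)$ be the group of bijections $S$ of $X$ such that $S(x+D)=Sx+D$ for all $x$. Thus $\Aut(\cC)$ consists of the preservers from $\cC$ to itself.

The recession cone of a nonempty closed convex set $D$ is $D^\infty:=\{x:x+D\subset D\}$. A vector $x$ belongs to it as soon as $c+nx\in D$ for some $c\in D$ and all $n\in\mathbb N$. If $\cC$ is closed, convex, and co-radiant, then $\cC+\cC=2\cC\subset\cC$, and it follows that $\cC^\infty=\ccone(\cC)$.

Let $X_+\subset X$ be a closed pointed convex cone, with associated order $\le$. For a subspace $M$ we put $M_+:=M\cap X_+$. An \emph{order automorphism} is a bijection, not necessarily linear, that preserves $\le$ in both directions. The cone is \emph{generating} if $X=X_+-X_+$. It is \emph{Daniell} (or regular) if every increasing sequence with an upper bound converges. In that case every increasing net with an upper bound converges to its supremum. A cone on which $f\geq\alpha\|\cdot\|$ for some $f\in X^*$ and $\alpha>0$ is Daniell.

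For the following facts we refer to \cite[Chapter 2]{AT} and \cite[\S19]{Dei}. If $X_+$ is generating and Daniell, then there is $\gamma>0$ such that $0\le x\le y$ implies $\|x\|\le\gamma\|y\|$, and every $x$ can be written as $a-b$ with $a,b\in X_+$ and $\|a\|+\|b\|\le\gamma\|x\|$. Consequently, positive linear operators on $X$ are bounded, and
\begin{equation}\label{regnorm}
\|x\|':=\inf\{\|a\|:-a\le x\le a\}
\end{equation}
is an equivalent norm. Moreover, for $v\in X_+\setminus\{0\}$ the subspace $X_v:=\bigcup_n[-nv,nv]$, with the norm $\|\cdot\|_v$ whose unit ball is the order interval $[-v,v]$, is a Banach space continuously embedded in $X$.

We also need the following property of extreme points \cite[Proposition I.4.1 and Corollary I.1.5]{Alf}.

\begin{theo}\label{envelope}
Let $\Delta$ be a compact convex subset of a Hausdorff locally convex space, let $z$ be an extreme point of $\Delta$, let $\varphi:\Delta\to\R$ be continuous, and let $\eta>0$. Then there is a continuous affine function $a$ on the whole space such that $a\geq\varphi$ on $\Delta$ and $a(z)<\varphi(z)+\eta$.
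\end{theo}

\section{Preliminary Results on Bijections That Permute the Translates of a Convex Set}\label{prelim}

The results of this section are stated for convex sets that need not be co-radiant, because such a set will arise in the study of Tanaka's notion. We start with some sets that are preserved together with a given one.

\begin{lemma}\label{operations}
Let $D,D_1,D_2\subset X$ be nonempty.
\begin{itemize}
\item[(i)] $\Aut(D)=\Aut(-D)$. This group contains the translations, and it contains $x\mapsto-S(-x)$ whenever it contains $S$.
\item[(ii)] $\Aut(D_1)\cap\Aut(D_2)\subset\Aut(D_3)$ if $D_3$ is one of the sets $D_1\setminus D_2$, $D_1+D_2$, or $\{x:x+D_1\subset D_2\}$.
\item[(iii)] If $D$ is closed and convex, then $\Aut(D)\subset\Aut(D^\infty)$ and $\Aut(D)\subset\Aut(nD)$ for all integers $n\geq1$.
\item[(iv)] If $D$ is open and convex, then $\Aut(D)\subset\Aut(\overline D)$.
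\end{itemize}
\end{lemma}

\begin{proof}
A bijection $S$ belongs to $\Aut(D)$ exactly when $x-y\in D\Leftrightarrow Sx-Sy\in D$. This gives (i) and the first case of (ii). For the second case, write $y+D_1+D_2$ as the union of the sets $z+D_2$ with $z\in y+D_1$. For the third, note that $x+D_1\subset y+D_2$ if and only if $Sx+D_1\subset Sy+D_2$. Assertion (iii) follows from (ii).

For (iv), it suffices to check that $\overline D=\{x:x+D\subset D+D\}$. The set on the right consists of the points $x$ such that $(x+d)/2\in D$ for all $d\in D$. Every $x\in\overline D$ has this property. Conversely, the property gives $x+2^{-n}(d-x)\in D$ for all $n$, whence $x\in\overline D$.
\end{proof}

In the rest of the section, $D$ is a nonempty closed convex set such that $X_+:=D^\infty$ is a generating Daniell cone. By Lemma \ref{operations}, the elements of $\Aut(D)$ are order automorphisms. We write $S\geq\id$ if $Sx\geq x$ for all $x\in X$.

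Fix $c_0\in D$ and let $V:=\{v\in X_+\setminus\{0\}:-v\le c_0\le v\}$. This set is directed upwards, and each finite subset of $X$ lies in $X_v$ for all large $v\in V$. Until Proposition \ref{projection} we fix $v\in V$ and put $E:=X_v$. Note that $E$ contains every vector lying between two of its elements. Let $\Sigma$ be the weak$^*$ compact set of positive functionals $g\in E^*$ with $g(v)=1$, and let
\[
h(g):=\inf\{g(c):c\in D\cap E\}\in[-\infty,1]\qquad(g\in\Sigma).
\]
The next lemma selects the functionals with which we shall work.

\begin{lemma}\label{boundary}
There is a nonempty set $\partial\subset\Sigma$, with weak$^*$ closure $\Omega$, such that $h$ is finite on $\partial$ and the following assertions hold.
\begin{itemize}
\item[(i)] Let $x\in E$ and $n\geq1$. Then $x\in nD$ if and only if $g(x)\geq nh(g)$ for all $g\in\partial$. Also, $x\geq0$ if and only if $g(x)\geq0$ for all $g\in\partial$.
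\item[(ii)] Given $g_0\in\partial$, $\varphi\in C(\Omega)$, and $\eta>0$, there are $w\in E$ and an integer $n\geq1$ such that
\[
g(w)-nh(g)\geq\varphi(g)\quad(g\in\partial),\qquad g_0(w)-nh(g_0)<\varphi(g_0)+\eta.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Consider the weak$^*$ closed convex cone
\[
W:=\{(g,r)\in E^*\times\R:g(c)\geq r\text{ for all }c\in D\cap E\}.
\]
If $(g,r)\in W$, then $g$ is positive, because $c_0+E_+\subset D$, and so $\|g\|=g(v)$. Since also $g(c_0)-r\geq0$, the set
\[
\Delta:=\{(g,r)\in W:g(v)+g(c_0)-r=1\}
\]
is a weak$^*$ compact base of $W$. It contains $(0,-1)$. Any other extreme point $(g,r)$ of $\Delta$ has $g\neq0$ and $r=\inf g(D\cap E)$. Indeed, if this infimum were some $r'>r$, then $(g,r)=(g,r')+(r'-r)(0,-1)$ would be a sum of two nonproportional elements of $W$. Hence these extreme points are positive multiples of pairs $(g,h(g))$ with $g\in\Sigma$. Let $\partial$ be the set of all $g\in\Sigma$ obtained in this way.

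(i) The set $D\cap E$ is closed and convex in $E$. By the Hahn-Banach theorem, $x\in D$ if and only if $g(x)\geq r$ for all $(g,r)\in\Delta$. By the Krein-Milman theorem, it is enough to test the extreme points. This proves the first equivalence. If $g(x)\geq0$ on $\partial$, it follows that $c_0+nx\in D$ for all $n$, so $x\geq0$. The converse is clear. Taking $x=-v$, we see that $\partial\neq\emptyset$.

(ii) Extend $\varphi$ continuously to $\Sigma$. The function $(g,r)\mapsto g(v)\varphi(g/g(v))$, with value $0$ at $(0,-1)$, is continuous on $\Delta$. We apply Theorem \ref{envelope} to it at the extreme point corresponding to $g_0$. On $\Delta$, constants are restrictions of weak$^*$ continuous linear functionals. By homogeneity, we therefore obtain $x\in E$ and $s\in\R$ such that
\[
g(x)-sh(g)\geq\varphi(g)\quad(g\in\partial),\qquad g_0(x)-sh(g_0)<\varphi(g_0)+\eta.
\]
Take an integer $n>\max\{s,0\}$ and put $w:=x+(n-s)c$, where $c\in D\cap E$. Then
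\[
g(w)-nh(g)=g(x)-sh(g)+(n-s)(g(c)-h(g)).
\]
The last term is nonnegative, and it can be made arbitrarily small at $g_0$ by the choice of $c$.
\end{proof}

By (i), the formula $x(g):=g(x)$ identifies $E$, as an ordered Banach space, with a closed subspace of $C(\Omega)$. This subspace separates points, and $v$ becomes the constant function $1$. For an open set $U\subset\Omega$, let $C_0(U)$ denote the space of functions in $C(\Omega)$ vanishing outside $U$. Let $N$ be the union of all open sets $U$ such that $C_0(U)\subset E$.

\begin{lemma}\label{clopen}
The set $N$ is open and closed, and $C_0(N)\subset E$.
\end{lemma}

\begin{proof}
By a partition of unity, $E$ contains the continuous functions with compact support in $N$. Since $E$ is closed, $C_0(N)\subset E$.

Let $0\le\varphi\in C(\Omega)$. The set $F:=\{a\in C_0(N):0\le a\le\varphi\}$ is directed upwards and bounded by a multiple of $v$. Hence it converges in $X$ to its supremum $s$, and $s\in E$. By Urysohn's lemma, $s\geq\varphi$ on $N$. If $s>\varphi$ at some point of $N$, we could subtract from $s$ a small nonzero positive function supported near that point and obtain a smaller upper bound of $F$. Thus $s=\varphi$ on $\overline N$.

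Now let $g_0\in\partial\setminus\overline N$ and $\eta>0$. Choose $0\le\psi\in C(\Omega)$ with $\psi\geq\varphi$ on $\overline N$ and $\psi(g_0)=0$, and let $w$ and $n$ be given by Lemma \ref{boundary}(ii) for $\psi$. By Lemma \ref{boundary}(i), $w-a\in nD$ for every $a\in F$. As $D$ is closed in $X$, we get $w-s\in nD$, and therefore
\[
0\le g_0(s)\le g_0(w)-nh(g_0)<\eta.
\]
So $s$ vanishes on $\partial\setminus\overline N$, which is dense in $\Omega\setminus\overline N$. We have proved that $\varphi1_{\overline N}=s\in E$. The case $\varphi=1$ shows that $\overline N$ is open, and the general case gives $C_0(\overline N)\subset E$. Hence $\overline N=N$.
\end{proof}

We next show that the maps $S\geq\id$ act monotonically at each point of $\Omega$ separately.

\begin{lemma}\label{local}
Let $S\in\Aut(D)$ with $S\geq\id$, let $x,y,Sx,Sy\in E$, and let $g\in\Omega$. If $g(x)<g(y)$, then $g(Sx)\le g(Sy)$.
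\end{lemma}

\begin{proof}
Suppose that $g(x)<g(y)$ and $g(Sx)>g(Sy)$. By density we may assume that $g\in\partial$. Choose $t>0$ so large that $z:=Sy+t(Sy-Sx)$ satisfies $g(z)\le g(x)$. Apply Lemma \ref{boundary} to $\varphi=\max\{x,z\}$ and $\eta=g(y)-g(x)$. We obtain $w$ and $n$ with
\[
w-x\in nD,\qquad w-z\in nD,\qquad w-y\notin nD.
\]
Since $S\in\Aut(nD)$, we have $Sw-Sx\in nD$. Since $Sw\geq w$, we also have $Sw-z\in nD$. But $Sy$ is a convex combination of $Sx$ and $z$. Hence $Sw-Sy\in nD$, and so $w-y\in nD$, a contradiction.
\end{proof}

The following lemma is the main step. Its proof shows that $S$ can be non-affine only at the points of $N$.

\begin{lemma}\label{smoothing}
Let $S\in\Aut(D)$ with $S\geq\id$ and $S0\in E$. If $x\in E$ and $x\le0$, then $Sx\in E$ and $g(Sx-x)\geq g(S0)$ for all $g\in\Omega\setminus N$.
\end{lemma}

\begin{proof}
We have $Sx\in E$ because $x\le Sx\le S0$. For $g\in\Omega$ and $t<0$, put $\sigma_g(t):=g(S(tv))$. The function $\sigma_g$ is nondecreasing, and $t\le\sigma_g(t)\le\|S0\|_v$. Comparing $y$ with multiples of $v$ in Lemma \ref{local}, we find that
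\begin{equation}\label{pointwise}
g(Sy)=\sigma_g(g(y))
\end{equation}
whenever $y\in E$, $y\le0$, $g(y)<0$, and $\sigma_g$ is continuous at $g(y)$.

Let $k$ be a smooth function supported in an interval $[a,b]\subset(-\infty,0)$. For $y\in E$ with $\|y\|_v<|b|$, define
\[
\Phi_y(g):=\int_a^bk(t)\,g(S(y+tv))\,dt\qquad(g\in\Omega).
\]
The map $t\mapsto S(y+tv)$ is increasing with values in $E$, so the total variation of the integrand is bounded uniformly in $g$. Hence the Riemann sums, which belong to $E$, converge uniformly on $\Omega$. Thus $\Phi_y\in E$. As $\sigma_g$ has at most countably many discontinuities, \eqref{pointwise} yields
\[
\Phi_y(g)=\int_{-\infty}^0k(t-g(y))\,\sigma_g(t)\,dt.
\]
Put $u(g):=\int_a^b k''(t)\sigma_g(t)\,dt$. By Taylor's formula, for every $y\in E$,
\[
s^{-2}(\Phi_{sy}+\Phi_{-sy}-2\Phi_0)\longrightarrow uy^2\qquad(s\to0)
\]
uniformly on $\Omega$, where products are taken pointwise. Therefore $uy^2\in E$ and, by polarization, $uyy'\in E$ for all $y,y'\in E$.

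Since $1\in E$, it follows that $u\in E$ and $uE\subset E$. The identity $(uy)(uy')=u(uyy')$ shows that $uE$ is an algebra. It is contained in $C_0(U)$, where $U:=\{u\neq0\}$. It vanishes at no point of $U$, and it separates the points of $U$. By the Stone-Weierstrass theorem, $C_0(U)\subset E$, so that $U\subset N$.

Let $g\notin N$. We have shown that $\int k''\sigma_g=0$ for every $k$ as above. Hence $\sigma_g$ coincides with an affine function almost everywhere and, being monotone, everywhere:
\[
\sigma_g(t)=\beta(g)+m(g)t\qquad(t<0).
\]
Here $m(g)\geq0$, and $m(g)\le1$ because $\sigma_g(t)\geq t$ as $t\to-\infty$.

It remains to exclude a jump at $t=0$. Let $z$ be the function equal to $S0$ on $N$ and to $\beta$ outside $N$. Outside $N$ we have $\beta=2S(-v)-S(-2v)$, so $z\in E$ by Lemma \ref{clopen}. For all $t<0$ we have $z\geq S(tv)$, that is, $S^{-1}z\geq tv$. Hence $S^{-1}z\geq0$ and $z\geq S0$. Thus $\beta(g)\geq g(S0)$ for $g\notin N$. For such $g$ and any $t<g(x)$, Lemma \ref{local} now gives
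\[
g(Sx)\geq\sigma_g(t)\geq g(S0)+t,
\]
and we let $t$ tend to $g(x)$.
\end{proof}

Applying this inequality also to the inverse map turns it into an equality.

\begin{lemma}\label{displacement}
Let $S\in\Aut(D)$ with $S\geq\id$, and let $x,y,Sx,Sy\in E$. Then $(Sx-x)-(Sy-y)\in C_0(N)$.
\end{lemma}

\begin{proof}
Assume first that $x\le y$, and let $g\notin N$. Lemma \ref{smoothing}, applied to the map $z\mapsto S(y+z)-y$ at the point $x-y$, gives $g(Sx-x)\geq g(Sy-y)$. The map $\widetilde Sz:=-S^{-1}(-z)$ also belongs to $\Aut(D)$ and satisfies $\widetilde S\geq\id$. The inequality just proved, for $\widetilde S$ and the points $-Sy\le-Sx$, reads $g(Sy-y)\geq g(Sx-x)$. So equality holds.

In general, choose $n$ with $-nv\le x$ and $-nv\le y$. Then $S(-nv)\in E$, since $-nv\le S(-nv)\le Sx$, and we compare both $x$ and $y$ with $-nv$.
\end{proof}

We close the section by letting $v$ vary. The sets constructed above are now denoted by $\Omega_v$ and $N_v$.

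\begin{prop}\label{projection}
There is a bounded linear projection $P$ on $X$, with $0\le Px\le x$ for all $x\in X_+$, such that $L:=PX$ and $Q:=\id-P$ have the following properties.
\begin{itemize}
\item[(i)] With the order of $X$ and an equivalent norm, $L$ is a Banach lattice.
\item[(ii)] $Qc+(Pc\wedge Pc')\in D$ for all $c,c'\in D$.
\item[(iii)] If $S\in\Aut(D)$ and $S\geq\id$, then $Q(Sx-x)$ does not depend on $x$.
\end{itemize}
\end{prop}

\begin{proof}
Let $J$ be the subspace of those vectors that belong to $C_0(N_v)$ for all sufficiently large $v\in V$.

Suppose that $x,y\in J$, or that $x\in X_+$ and $y\in J_+$. For large $v$, the pointwise minimum $m_v$ of $x$ and $y$ on $\Omega_v$ belongs to $C_0(N_v)\subset X_v$, so it is their infimum in $X_v$. If $v\le v'$, then $m_v\le m_{v'}\le x$. Hence $m_{v'}\in X_v$ and $m_{v'}=m_v$. Every lower bound of $x$ and $y$ lies in some $X_{v'}$. We conclude that $x\wedge y$ exists in $X$, belongs to $J$, and is computed pointwise on $\Omega_v$ for all large $v$. In particular, $J$ is a vector lattice.

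By the Daniell property we can define
\[
Px:=\lim_{e\in J_+}x\wedge e\qquad(x\in X_+).
\]
Then $0\le Px\le x$, and $P$ is positively homogeneous. It is additive because of the pointwise inequalities
\[
(x+y)\wedge e\le x\wedge e+y\wedge e\le(x+y)\wedge2e.
\]
So $P$ extends to a bounded linear operator on $X$. It is the identity on $J$ and takes values in $\overline J$. Hence it is a projection onto $L=\overline J$.

(i) The norm \eqref{regnorm} is a lattice norm on $J$. Therefore the completion $L$ of $J$ is a Banach lattice with positive cone $\overline{J_+}$. This cone equals $L\cap X_+$, since $x=\lim_e x\wedge e$ for $x\in L\cap X_+$.

(ii) Choose $w\in X_+$ such that $x:=c+w$ and $x':=c'+w$ are positive. For $e\in J_+$, put
\[
z_e:=c-(x\wedge e-x'\wedge e)^+.
\]
For large $v$ we have $z_e\geq c-(c-c')^+=\min\{c,c'\}$ pointwise on $\Omega_v$. By Lemma \ref{boundary}(i), $z_e\in D$. Passing to the limit, we find that $D$ contains $c-(Pc-Pc')^+=Qc+(Pc\wedge Pc')$.

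(iii) By Lemma \ref{displacement}, $(Sx-x)-(Sy-y)\in J$ for all $x,y\in X$.
\end{proof}

\section{The Rigidity Theorem for Convex Co-Radiant Sets}\label{rigidity}

The basic example of a non-affine preserver comes from Kutateladze's set $(1,\dots,1)+\R^n_+$. It is obtained by applying to each coordinate the increasing bijection
\begin{equation}\label{phi}
\phi(t):=t+\tfrac1{10}\sin2\pi t,
\end{equation}
which satisfies $\phi(t+1)=\phi(t)+1$. In this section we prove that sets of this form are the only source of non-affine preservers.

\begin{defi}
Let $\cC\subset X$ be a closed convex co-radiant set whose cone $X_+:=\ccone(\cC)$ is pointed. A closed subspace $M$ is a \emph{Kutateladze factor} of $\cC$ if it is a vector lattice in the order of $X$, and
\[
X=M\oplus Z,\qquad\cC=(q+M_+)+\cC'
\]
for some closed subspace $Z$, some $q\in M$, and some $\cC'\subset Z$.
\end{defi}

In this situation $q\geq0$, by co-radiance, and $X_+=M_++Z_+$, as one sees by taking recession cones. Our main result is the following.

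\begin{theo}\label{main}
Let $X$ be a Banach space, and let $\cC\subset X$ be a closed convex co-radiant set such that $X_+:=\ccone(\cC)$ is a generating Daniell cone. Then $\cC$ has a largest Kutateladze factor $L$. There is an associated decomposition $X=L\oplus Z$, $\cC=(q+L_+)+\cC'$ for which the following assertions hold, $Q$ being the projection onto $Z$ along $L$.
\begin{itemize}
\item[(i)] If $T$ is a preserver from an arbitrary co-radiant set to $\cC$, then $QT$ is affine.
\item[(ii)] The preservers from $\cC$ to itself are exactly the maps
\[
l+z\longmapsto T_1(l)+Az+z_0\qquad(l\in L,\ z\in Z),
\]
where $z_0\in Z$, $A$ is a bounded linear automorphism of $Z$ with $A\cC'=\cC'$, and $T_1$ is an order automorphism of $L$ with $T_1(l+q)=T_1(l)+q$ for all $l$.
\item[(iii)] If $L=\{0\}$, then $\cC$ is rigid. Otherwise $\Aut(\cC)$ contains a non-affine homeomorphism.
\end{itemize}
\end{theo}

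The proof requires two auxiliary results. The first one passes from the maps $S\geq\id$ to arbitrary preservers. We state it in a form that also covers the open sets and the nonconvex sets of Section \ref{applications}.

\begin{prop}\label{affine}
Let $D$, $X_+$, and $Q$ be as in Proposition \ref{projection}. Let $\cC\subset X_+$ be a co-radiant set such that $\cC-\cC=X$ and $\Aut(\cC)\subset\Aut(D)$. If $T:Y\to X$ is a preserver from a co-radiant set $\cK$ to $\cC$, then $QT$ is affine.
\end{prop}

\begin{proof}
We may assume that $T0=0$. Put $A:=QT$. For $b\in Y$, define $S_b$ by $S_b(Ty):=T(y+b)$. By \eqref{twopoint}, $S_b\in\Aut(\cC)\subset\Aut(D)$. If $Tb\geq0$, then for every $y$
\[
S_b(Ty)=S_y(Tb)\geq S_y(0)=Ty,
\]
so $S_b\geq\id$. Proposition \ref{projection}(iii) then gives
\[
A(y+b)=Ay+Ab\qquad(y\in Y).
\]
The vectors $b$ satisfying this identity form a subgroup of $Y$. It contains $\cK$, because $T(\cK)\subset\cC\cup\{0\}\subset X_+$.

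Given $y\in Y$, write $Ty=c-c'$ with $c,c'\in\cC$, and put $y':=T^{-1}c$. By \eqref{twopoint}, both $y'$ and $y'-y$ lie in $\cK\cup\{0\}$. So $\cK$ generates $Y$ as a group, and $A$ is additive.

Let $b\in\cK$ and $t>0$. For an integer $n\geq1/t$ we have $ntb\in\cK$, whence $nA(tb)=A(ntb)\geq0$. Thus $t\mapsto A(tb)$ is additive and increasing on $\R$. Approximating $t$ by rationals from both sides, we obtain $A(tb)=tAb$. Since $\cK$ generates $Y$, the map $A$ is linear.
\end{proof}

The second auxiliary result provides a version of \eqref{phi} on every Kutateladze factor.

\begin{lemma}\label{sawtooth}
Let $\cC$ be as in Theorem \ref{main}, and let $M$ be a Kutateladze factor of $\cC$. Then there is a homeomorphism $R\in\Aut(\cC)$ with $R0=0$ such that the vectors $Rx+R(-x)$, $x\in M$, span a dense subspace of $M$.
\end{lemma}

\begin{proof}
Write $X=M\oplus Z$ and $\cC=(q+M_+)+\cC'$. The cone $M_+$ is generating and Daniell in $M$, so formula \eqref{regnorm}, applied within $M$, makes $M$ a Banach lattice. By the Daniell property we can define
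\[
\rho(x):=\inf_{n\in\mathbb Z}|x-nq|\qquad(x\in M).
\]
The map $\rho$ is even, $\rho(0)=0$, $\rho(x+q)=\rho(x)$, and $|\rho(x)-\rho(y)|\le|x-y|$. By the contraction principle, $R:=\id+\rho/2$ is a homeomorphism of $M$. For $d=x-y$ we have
\[
d-\tfrac12|d|\le Rx-Ry\le d+\tfrac12|d|.
\]
If $d\geq0$, then $Rx\geq Ry$. If $Rx\geq Ry$, then $d^-\le3d^+$, and so $d^-=0$. Hence $R$ is an order automorphism of $M$, and $R(x+q)=Rx+q$. Its extension $R(x+z):=Rx+z$, $z\in Z$, belongs to $\Aut(\cC)$.

Finally, $Rx+R(-x)=\rho(x)$ on $M$. We have $\rho(x)=x$ if $0\le x\le q/2$, and also if $x\wedge q=0$. Every $x\in M_+$ is the sum of $\lim_n x\wedge nq$ and a positive vector disjoint from $q$. Therefore the range of $\rho$ spans a dense subspace of $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{projection} to $D=\cC$, and put $Z:=QX$ and $\cC':=Q\cC$. By part (ii) of that proposition, the set $P\cC\subset L_+$ is stable under finite infima. As a decreasing net, it converges to its infimum $q$. Passing to the limit in the same assertion, we get $Qc+q\in\cC$ for all $c\in\cC$. Since $\cC+L_+\subset\cC$ and $P\cC\subset q+L_+$, it follows that $\cC=(q+L_+)+\cC'$. So $L$ is a Kutateladze factor.

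The set $\cC$ contains a translate of $X_+$, and hence $\cC-\cC=X$. Thus (i) follows from Proposition \ref{affine}, and (iii) follows from (i) and Lemma \ref{sawtooth}.

Now let $T\in\Aut(\cC)$ with $T0=0$. By (i), $A:=QT$ is linear. It is positive, and therefore bounded. Let $M$ be any Kutateladze factor, and let $R$ be given by Lemma \ref{sawtooth}. By (i) again, $AR=Q(TR)$ is linear. Hence $A(Rx+R(-x))=0$ for all $x$, and $A$ vanishes on $M$. For $T=\id$ this says that $M\subset L$. So $L$ is the largest Kutateladze factor.

It remains to prove (ii), and after a translation we may keep the assumption $T0=0$. Taking $M=L$ above, we obtain $QT=AQ$. The same argument applies to $T^{-1}$. Consequently $T(L)=L$, and $A$ restricts to a bounded linear order automorphism of $Z$. Let $x\in X$ and $z\in Z_+$. The set $\{y\geq x:Qy=Qx+z\}$ has least element $x+z$. Its image under $T$ is $\{y\geq Tx:Qy=QTx+Az\}$, which has least element $Tx+Az$. Therefore
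\[
T(x+z)=Tx+Az
\]
for all $z\in Z_+$, and hence for all $z\in Z=Z_+-Z_+$. Thus $T(l+z)=T_1(l)+Az$, where $T_1:=T|_L$ is an order automorphism of $L$. For any map of this form,
\[
T(l+z+\cC)=(T_1(l+q)+L_+)+(Az+A\cC').
\]
This set equals $T(l+z)+\cC$ for all $l$ and $z$ if and only if $T_1(l+q)=T_1(l)+q$ for all $l$ and $A\cC'=\cC'$.
\end{proof}

For the Pareto cone, the factor $L$ can be read directly from the set.

\begin{example}
Let $X_+=\R^n_+$. The direct summands of this cone lie in coordinate subspaces. Hence $L$ is spanned by those coordinates $i$ for which $\cC$ is the product of a half-line $\{x_i\geq q_i\}$ and a set in the remaining coordinates. In other words, an objective can be rescaled nonlinearly only if its tolerance cannot be traded against the others. For instance, of the first two sets in \cite[Example 4.7]{GM}, $\{(x,y):x>0,\ xy\geq1\}$ is rigid and $(1,1)+\R^2_+$ is not.
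\end{example}

Neither hypothesis on the cone can be omitted. If $X_+-X_+$ is a proper nonzero subspace, then translating it by one of its nonzero vectors and fixing all other points gives a non-affine preserver, whatever the shape of $\cC$. The next example concerns the Daniell property.

\begin{example}
Let $X:=\{x\in C[0,1]:x(0)+x(1)=2x(1/2)\}$ and $\cC:=\{x\in X:x\geq1\}$. The cone $X_+$ is solid, and
\[
(Tx)(t):=x(t)+\tfrac1{10}\sin(2\pi t)\sin(2\pi x(t))
\]
defines a non-affine element of $\Aut(\cC)$. However, $\cC$ has no nonzero Kutateladze factor.

Indeed, the projection $P$ onto such a factor satisfies $0\le Px\le x$ on $X_+$. For $x\in X$ and $t\notin\{0,1/2,1\}$, there is $y\in X$ with $y\geq\pm x$ and $y(t)=|x(t)|$. Hence $x(t)=0$ implies $(Px)(t)=0$, and so $P$ is multiplication by the continuous function $P1$. Since $P^2=P\neq0$, we get $P=\id$, and $X$ is a vector lattice. The same functions $y$ show that its modulus is the pointwise one. This is impossible, because $2t-1$ belongs to $X$ and $|2t-1|$ does not.
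\end{example}

\section{Preservers of Approximate Solutions for Norm Base, Bishop-Phelps, and Tanaka Co-Radiant Sets}\label{applications}

We now specialize to the co-radiant sets that appear in \cite{GM}. The first result shows that a norm base leaves no room for a Kutateladze factor.

\begin{cor}\label{normbase}
Let $X$ be a Banach space with $\dim X\geq2$, and let $\cC$ be a closed convex co-radiant set that spans $X$ and does not contain the origin. If $\cC$ admits a norm base, then $\cC$ is rigid.
\end{cor}

\begin{proof}
Let $\cC\cap tS_X$ be a norm base. Since $\cC$ is closed, $X_+\cap tS_X\subset\cC$. Choose $f\in X^*$ with $f\geq1$ on $\cC$. Then $f\geq\|\cdot\|/t$ on $X_+$, so $X_+$ is Daniell. It is also generating, and Theorem \ref{main} applies.

Suppose that $L\neq\{0\}$. A vector of $L_+$ with norm $t$ belongs to $\cC$. Hence $0\in\cC'$, so that $q\in\cC$ and $q\neq0$. Every vector of $X_+\cap tS_X$ has its $L$-component above $q$. It follows that $Z_+=\{0\}$, whence $X=L$, and that $L$ contains no two disjoint nonzero positive vectors. Thus $L$ is totally ordered and Archimedean, so $\dim X=1$, a contradiction.
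\end{proof}

For example, $\{x\in L_1(\mu):x\geq0,\ \int x\,d\mu\geq1\}$ is rigid whenever $\dim L_1(\mu)\geq2$. This includes the set in \cite[Example 3.6]{GM}. It also includes $L_1[0,1]$, whose cone has neither interior points nor extreme rays.

We turn to the open sets $\cK_{f,\alpha}$. We say that a set $\Gamma$ is a \emph{pyramid with apex $u$} if $\Gamma=\co(\{u\}\cup F)$, where $F$ lies in a closed affine hyperplane that does not contain $u$.

\begin{theo}\label{BP}
Let $X$ be a Banach space, $f\in X^*$, $0<\alpha<\|f\|_*$, and $\Gamma:=\{x\in B_X:f(x)\geq\alpha\}$. If $\Gamma$ is a pyramid with an apex $u$ such that $f(u)=\alpha$, then $\Aut(\cK_{f,\alpha})$ contains a non-affine map. Otherwise $\cK_{f,\alpha}$ is rigid.
\end{theo}

\begin{proof}
The closure of $\cK_{f,\alpha}$ is $\cC:=\{x:f(x)-\alpha\|x\|\geq1\}$, and the interior of $\cC$ is $\cK_{f,\alpha}$. The cone $X_+=\{x:f(x)\geq\alpha\|x\|\}$ of $\cC$ is solid and Daniell. Let $L=PX$ be the largest Kutateladze factor of $\cC$. If $L=\{0\}$, then $\cK_{f,\alpha}$ is rigid by Lemma \ref{operations}(iv) and Proposition \ref{affine}. If $L\neq\{0\}$, then the non-affine homeomorphism of Theorem \ref{main}(iii) preserves interiors, so it belongs to $\Aut(\cK_{f,\alpha})$. It remains to prove that $L\neq\{0\}$ is equivalent to the condition on $\Gamma$.

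Choose $v$ with $B_X\subset[-v,v]$. If $l_1,\dots,l_n\in L_+\cap S_X$ are disjoint, then $l_i\le Pv$ for every $i$, so $\sum_il_i\le Pv$ and $n\alpha\le f(Pv)$. Hence $L$ has no infinite disjoint family, and it is order isomorphic to some $\R^n$. So $L\neq\{0\}$ if and only if $\cC$ has a one-dimensional Kutateladze factor. This means that
\begin{equation}\label{ray}
\cC=\R_+u+\{x\in\cC:g(x)=s\}
\end{equation}
for some $u\in X_+$, $s\in\R$, and $g\in X^*$ with $g(u)=1$. By rescaling, we can require that $f(u)=\alpha$.

The closed cone generated by $\cC\times\{1\}$ in $X\times\R$ is
\[
H:=\{(x,t):0\le t\le f(x)-\alpha\|x\|\}.
\]
Put $\lambda(x,t):=g(x)-st$. Condition \eqref{ray} says that $\lambda(x,t)\geq0$ and $(x-\lambda(x,t)u,t)\in H$ for all $(x,t)\in H$ with $t=1$. By homogeneity and continuity, it is equivalent to
\begin{equation}\label{split}
H=\R_+(u,0)+(H\cap\ker\lambda).
\end{equation}
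Finally, $x\mapsto(x,f(x)-\alpha)$ is an affine homeomorphism of $X$ onto the hyperplane $\{(x,t):f(x)-t=\alpha\}$. It sends $u$ to $(u,0)$, and it sends $\Gamma$ onto the intersection of $H$ with that hyperplane, which is a base of $H$. Therefore \eqref{split} holds for some continuous linear $\lambda$ with $\lambda(u,0)=1$ if and only if $\Gamma$ is a pyramid with apex $u$.
\end{proof}

The exceptional case can be excluded either by the geometry of the norm or by the size of $\alpha$ alone.

\begin{cor}\label{third}
Let $X$ be a Banach space, $f\in X^*$, and $0<\alpha<\|f\|_*$. Then $\cK_{f,\alpha}$ is rigid in each of the following cases.
\begin{itemize}
\item[(i)] $\dim X\geq2$, and $X$ is smooth or strictly convex.
\item[(ii)] $\dim X\geq3$ and $\alpha<\|f\|_*/3$.
\end{itemize}
\end{cor}

\begin{proof}
Suppose that $\cK_{f,\alpha}$ is not rigid. By Theorem \ref{BP}, $\Gamma=\co(\{u\}\cup F)$, where $f(u)=\alpha$, $F=\Gamma\cap\{\ell=0\}$, and $\ell$ is a continuous affine function with $\ell(u)=1$.

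(i) Since $\Gamma$ is solid, the closed bounded convex set $F$ has nonempty interior in the hyperplane $\{\ell=0\}$. We have $f>\alpha$ at some point of $F$, and hence at some point $z$ of its relative boundary. Supporting $F$ at $z$, we find a nonconstant continuous affine function $a$ on $X$ with $a\geq0$ on $F$ and $a(z)=a(u)=0$. Both $a$ and $\ell$ are nonnegative on $\Gamma$, and $\Gamma$ coincides with $B_X$ near $z$. So $\{a=0\}$ and $\{\ell=0\}$ are distinct hyperplanes supporting $B_X$ at $z$, and the first contains the segment from $u$ to $z$. Thus $X$ is neither smooth nor strictly convex.

(ii) Let $\Gamma_0:=B_X\cap\{f=\alpha\}$ and $F_0:=F\cap\Gamma_0$, so that $\Gamma_0=\co(\{u\}\cup F_0)$. The set $\Gamma_0$ has dimension at least two, and hence $F_0$ has at least two points. Choose a continuous affine function $a$ with $a(u)=0$, $\inf_{F_0}a=0$, and $\sup_{F_0}a=1$. The affine functions
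\[
\ell_1:=\ell,\qquad\ell_2:=a,\qquad\ell_3:=1-\ell-a
\]
have sum $1$. Each of them is nonnegative on $\Gamma_0$ and has supremum $1$ there.

Take $e\in B_X$ with $\beta:=f(e)>\alpha$, and put
\[
\theta:=\frac{\beta-\alpha}{\beta+\alpha},\qquad c:=\frac{1-\theta}{1+\theta}\,e.
\]
For every $x\in\Gamma_0$, the point $(1+\theta)c-\theta x=(1-\theta)e+\theta(-x)$ belongs to $\Gamma_0$. Evaluating $\ell_i$ at it and taking the supremum over $x$, we get $(1+\theta)\ell_i(c)\geq\theta$. Summing over $i$ gives $1+\theta\geq3\theta$, that is, $\beta\le3\alpha$. Therefore $\|f\|_*\le3\alpha$.
\end{proof}

The constant in (ii) cannot be improved in any dimension, finite or infinite.

\begin{example}
Let $Z$ be a Banach space, and let $X:=\R^2\times Z$ with the norm $\|(a,b,z)\|:=\max\{|a|,|b|+\|z\|\}$. The functional $f(a,b,z):=a+2b$ has norm $3$, and
\[
\cK_{f,1}=\{(a,b,z):2b>1,\ a+b-\|z\|>1\}.
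\]
In the coordinates $s=2b$ and $t=a+b$, the map $(s,t,z)\mapsto(\phi(s),t,z)$, with $\phi$ as in \eqref{phi}, is a non-affine element of $\Aut(\cK_{f,1})$.
\end{example}

Our last theorem concerns Tanaka's notion, whose co-radiant set is denoted by $C_{\geq1}$ in \cite{GM}. This set admits a norm base, but in general it is not convex. We put $B_+:=X_+\cap B_X$, and we call $B_+$ a \emph{prism} if
\[
B_+=\{tu:0\le t\le1\}+(B_+\cap\ker g)
\]
for some $u\in X$ and $g\in X^*$ with $g(u)=1$.

\begin{theo}\label{tanaka}
Let $X$ be a Banach space with a generating Daniell cone $X_+$, and assume that $0\le x\le y$ implies $\|x\|\le\|y\|$. Let $\cT:=\{x\in X_+:\|x\|\geq1\}$. If $B_+$ is a prism, then $\Aut(\cT)$ contains a non-affine map. Otherwise $\cT$ is rigid.
\end{theo}

\begin{proof}
If $B_+$ is a prism, then $X_+=\R_+u+(X_+\cap\ker g)$, and $\|tu+z\|=\max\{t,\|z\|\}$ for $t\geq0$ and $z\in X_+\cap\ker g$. Hence the map $tu+z\mapsto\phi(t)u+z$, where $t\in\R$ and $z\in\ker g$, belongs to $\Aut(\cT)$.

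For the second assertion, consider the continuous sublinear function
\[
p(x):=\inf\{\|a\|:a\in X_+,\ a\geq-x\}.
\]
It vanishes exactly on $X_+$, and $p(-a)=\|a\|$ for $a\in X_+$. Thus $D:=\{p\le1\}$ is a closed convex set with $D^\infty=X_+$ and $D\cap(-X_+)=-B_+$. Moreover,
\[
X_+=\{x:x+\cT\subset\cT\},\qquad\{p<1\}=X_+-(X_+\setminus\cT).
\]
By Lemma \ref{operations}, $\Aut(\cT)\subset\Aut(\{p<1\})\subset\Aut(D)$. Let $P$, $Q$, and $L$ be given by Proposition \ref{projection} for $D$. If $L=\{0\}$, then $\cT$ is rigid by Proposition \ref{affine}. We assume that $L\neq\{0\}$ and show that $B_+$ is a prism.

Proposition \ref{projection}(ii), applied to $-a$ and $-b$, gives
\begin{equation}\label{sup}
Qa+(Pa\vee Pb)\in B_+\qquad(a,b\in B_+).
\end{equation}
In particular, $\|l\vee l'\|=\max\{\|l\|,\|l'\|\}$ for $l,l'\in L_+$. So $L$, with the equivalent norm $\|\,|l|\,\|$, is an abstract $M$-space, and its norm is order continuous by the Daniell property. Every such space is lattice isometric to $c_0(I)$ for some set $I$ \cite[Lemma 1.b.10]{LT}. Let $u$ be one of its canonical unit vectors, and let $g$ be the corresponding coordinate functional composed with $P$.

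For $a\in B_+$ we have $0\le g(a)u\le a$. Hence $0\le g(a)\le1$ and $a-g(a)u\in B_+\cap\ker g$. Conversely, let $a\in B_+\cap\ker g$ and $0\le t\le1$. Then \eqref{sup} with $b=tu$ gives $a+tu\in B_+$. Therefore $B_+$ is a prism.
\end{proof}

\begin{remark}
If $\dim X\geq2$ and the norm is strictly increasing on $X_+$, then $B_+$ is not a prism. So Tanaka's set is rigid in every $L_p(\mu)$, $1\le p<\infty$, of dimension at least two. It is not rigid in $c_0$ or in $\ell_\infty^n$, which shows that convexity cannot be removed from Corollary \ref{normbase}. In all these spaces the cone has non-affine order automorphisms, so the rigidity is due to the tolerance and cannot be deduced from the results on cones in \cite{NS,AS,LGI,Wal}.
\end{remark}

\begin{remark}
The linear part of an affine preserver from $\cK$ to $\cC$ maps $\cK\setminus\{0\}$ onto $\cC\setminus\{0\}$. Hence, if $\cC$ is rigid, a bijection that preserves the $\varepsilon$-efficient points for one $\varepsilon$ preserves them for every $\varepsilon$. It also follows that, outside the exceptional case of Theorem \ref{BP}, a change of variables can transfer the exact scalarization in \cite[Proposition 5.3]{GM} only to those co-radiant sets that are, apart from the origin, linear images of $\cK_{f,\alpha}$.
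\end{remark}

\end{document}
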